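# The Price of Skewness in the Noisy Second Order Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a $d$-dimensional rank-$k$ second order linear model (SLM) can be learned from $n$ labels with noise variance $\sigma^2$. Lin, Qiu, Hong and Ye analyzed the noise-free model on features with skewness $\kappa$ and moment invertibility constant $\tau$, and left the noisy case open. We prove a minimax lower bound for their recovery error and match it up to constants in two regimes. For $k\le d^{1/2-\gamma}$ and every $\tau>0$, the optimal squared error has order $\frac{\sigma^2}{n}[d+(1+\kappa^2k)\tau^{-1}\log d]$, and a polynomial-time algorithm attains it. For $\tau\ge d^{-1/10}\log d$ and every rank, it has order
$$\frac{\sigma^2}{n}\Big[d+\kappa^2\min\{k^{3/2}d^{1/4},\ d/\tau\}\Big].$$
Thus the rank affects the rate only when the features are skewed, and there is a transition at $k=\sqrt d$. The exponents $3/2$ and $1/4$ arise because the diagonal of a low-rank matrix can be hidden from cycles of length two and three, but not from cycles of length four.

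## 1 Introduction

The second order linear model assigns to an instance $x\in\mathbb R^d$ the label
$$y=x^\top w^*+x^\top M^*x+\xi, \tag{1}$$
where $M^*$ is symmetric of rank at most $k$ and $\xi$ is noise. Lin, Qiu, Hong and Ye [16] studied (1) on sub-gaussian features, extending the Gaussian analysis of [17]. They identified the skewness $\kappa=\mathbb Ex_i^3$ and the constant $\tau=\mathbb Ex_i^4-1-\kappa^2$ as the relevant parameters. Their moment-estimation-sequence (MES) method removes the bias caused by skewness. Its stated guarantee bounds $\|w-w^*\|_2+\|M-M^*\|_2$ using about $k^2d+\tau^{-2}$ samples per iteration. That guarantee, like its later version in [18], is noise-free. We ask whether skewness can also be removed at no statistical cost when the labels are noisy.

Most other work concerns the purely quadratic model. Cai and Zhang [6] and Chen, Chi and Goldsmith [7] prove stable recovery with constants that depend on the feature distribution. Huang and Li [8] consider heavy-tailed features. For rank one, Krahmer and Liu [11] allow Bernoulli features when the signal is flat. Krahmer and Stöger [12] make the dependence on the fourth moment explicit and leave its optimality open. The question of skewness needs a first order term: as we explain below, it amounts to estimating the diagonal of $M^*$. Known methods for recovering a missing diagonal [21, 25] rely on incoherence, which we do not assume.

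**Contribution.** We prove a lower bound that holds for every feature distribution in our class (Theorem 2). We match it in polynomial time, up to logarithms, for all $k\le\sqrt d$ (Theorem 3). This is the whole range in which $k^2d$ improves on the trivial sample size $d^2$. For larger ranks the lower bound contains the term $k^{3/2}d^{1/4}$, and we show that this term is sharp when $\tau\ge d^{-1/10}\log d$ (Theorem 4). To our knowledge, these are the first minimax rates for (1) with sharp dependence on $\kappa$ and $\tau$.

Section 2 sets up the problem and Section 3 states the results. Section 4 presents the main lemmas, and Section 5 concludes. The appendix contains the remaining proofs.

## 2 Notation and Background

We observe $n$ independent samples from (1). The coordinates of $x$ are i.i.d. from a known law with mean zero, variance one, $\|x_i\|_{\psi_2}\le K$ and $\tau>0$. The noise $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$, and $\sigma\in(0,1]$ is known. We normalize $\|w^*\|_2\le1$ and $\|M^*\|_2\le1$.

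The letters $c,C$ denote positive constants that depend only on $K$, and $d$ is assumed to exceed such a constant. Note that $|\kappa|,\tau\le C$. A standardized Bernoulli$(1/4)$ variable with a small Gaussian perturbation has $\kappa\asymp1$ and arbitrarily small $\tau$.

For a matrix $A$, $\|A\|_2$ is the spectral norm, $\operatorname{diag}A$ is the vector of diagonal entries, and $A_{SS}$ is a principal submatrix. The Hadamard product is $A\circ B$, while $A^2$ is the ordinary square. We write $\mathcal D(v)$ for the diagonal matrix with diagonal $v$. For symmetric $A$, $[A]_k$ keeps the $k$ eigenvalues of largest modulus. If $\operatorname{rank}M\le k$, then
$$\|[A]_k-M\|_2\le2\|A-M\|_2,\qquad \|[A]_k-M\|_F^2\le8k\|A-M\|_2^2. \tag{2}$$

**Definition 1 (Minimax error).** $\mathcal R$ is the infimum of the numbers $t$ for which some estimator achieves $\|\hat w-w^*\|_2^2+\|\hat M-M^*\|_2^2\le t$ with probability at least $2/3$ on every model above.

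Put $\ell=\log(n/\sigma)$. For a sufficiently large $C_0=C_0(K)$, define the sample size condition
$$\mathrm N(j):\qquad n\ge C_0\,\ell^6\,j\,(d+1/\tau).$$
Up to logarithms, the sample size $k^2d+\tau^{-2}$ of [16] implies $\mathrm N(k)$. It also implies $\mathrm N(d)$ when $k>\sqrt d$.

### 2.1 How Skewness Hides the First Order Term

Let $h(t)=(t^2-\kappa t-1)/\sqrt\tau$. The functions $1$, $x_i$, $h(x_i)$ and $x_ix_j$ $(i<j)$ are orthonormal. Every quadratic polynomial can be written with coefficients $(a,u,M)$ as
$$f(x)=a+u^\top x+\sqrt\tau\sum_iM_{ii}h(x_i)+2\sum_{i<j}M_{ij}x_ix_j. \tag{3}$$
The regression function $f^*$ of (1) has coefficients $(a^*,u^*,M^*)$ with
$$a^*=\operatorname{tr}M^*,\qquad u^*=w^*+\kappa\operatorname{diag}M^*.$$
So the data measure $u^*$ well. To obtain $w^*$ we must subtract $\kappa\operatorname{diag}M^*$, which enters the rest of (3) only through its sum and a term of strength $\sqrt\tau$.

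MES measures the diagonal through this weak term. With exact moments, its update of $w_i$ averages the residual against $x_i-\kappa h(x_i)/\sqrt\tau$. The noise in the last batch alone then gives
$$\mathbb E\|\hat w-w^*\|_2^2\ge\frac{\sigma^2}{n}\Big(d+\frac{\kappa^2d}{\tau}\Big). \tag{4}$$
Any improvement must use the low rank of $M^*$.

## 3 The Minimax Error

Define
$$\Psi=d+\frac{\log d}{\tau}+\kappa^2\left(\frac{k\log(ed/k)}{\tau}+\min\Big\{k^{3/2}d^{1/4},\frac d\tau\Big\}\right).$$

**Theorem 2 (Lower bound).** Assume $\mathrm N(k)$ if $k\le\sqrt d$, and $\mathrm N(d)$ otherwise. Then $\mathcal R\ge c\,\sigma^2\Psi/n$.

Our first upper bound uses moments of residuals, as MES does. Given a quadratic polynomial $f_0$ and a batch of $n'$ samples, estimate $\mathbb E[f^*q]$ by
$$\mathbb E[f_0q]+\frac1{n'}\sum_{(x,y)\text{ in the batch}}(y-f_0(x))\,q(x). \tag{5}$$
The choices $q=1$, $x_i$, $h(x_i)/\sqrt\tau$ and $x_ix_j/2$ give an unbiased *moment estimate* $(\tilde a,\tilde u,\tilde M)$ of $(a^*,u^*,M^*)$.

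Algorithm 1 accepts a diagonal entry of a low-rank fit when the rest of its row fits well. It then refits the smaller matrix formed by the remaining indices, on which the noise has smaller spectral norm.

> **Algorithm 1 (Diagonal peeling).** The parameter $J$ is an integer with $1\le J\le\lceil\log d\rceil$.
>
> 1. Split half of the data into $\lceil\ell\rceil$ equal batches and set $f_0=0$. For each batch, compute the moment estimate and replace $f_0$ by the polynomial with coefficients $(\tilde a,\tilde u,[\tilde M]_k)$. Then freeze $f_0$.
> 2. Split the other half into $3J+2$ equal batches. Each moment estimate below uses a new batch. From the first, set $\hat u=\tilde u$ and $\hat M=[\tilde M]_k$. Let $I_i$ be the interval with center $\tilde M_{ii}$ and radius $C\sigma\sqrt{J\log d/(n\tau)}$.
> 3. Set $S=\{1,\dots,d\}$. For $j=1,2,\dots$, until $S$ is empty:
>    - Take a new estimate $\tilde M$ and set $L=[\tilde M_{SS}]_k$.
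>    - If $|S|\le1+\tau^{-1}\log d$, set $S'=\emptyset$. Otherwise take two new estimates $\tilde M',\tilde M''$ and compute $\hat\rho_i=\sum_{l\in S\setminus\{i\}}(\tilde M'_{il}-L_{il})(\tilde M''_{il}-L_{il})$. Let $S'$ consist of the $\lceil d^{1-j/J}\rceil$ indices of $S$ with the largest $\hat\rho_i$.
>    - For $i\in S\setminus S'$, let $\hat m_i$ be the point of $I_i$ nearest to $L_{ii}$. Replace $S$ by $S'$.
> 4. Output $\hat w=\hat u-\kappa\hat m$ and $\hat M$.

The algorithm makes one pass and runs in polynomial time. We do not restrict its memory to $O(kd)$.

**Theorem 3 (Low rank).** Assume $\mathrm N(k)$. With probability at least $0.9$, the squared error of Algorithm 1 is at most
$$\frac{CJ^2\sigma^2}{n}\left[d+\frac{\log d}\tau+\kappa^2k\log d\,\Big(\frac1\tau+kd^{1/J}+\sqrt d\log d\Big)\right]. \tag{6}$$
Consequently $\mathcal R\le C_\gamma\sigma^2\Psi/n$ if $k\le d^{1/2-\gamma}$ for a fixed $\gamma>0$. Also $\mathcal R\le C(\log d)^4\sigma^2\Psi/n$ if $k\le\max\{\sqrt d,1/\tau\}$.

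For example, take $\kappa\asymp1$, $k=d^{1/4}$ and $\tau=d^{-3/4}$. In units of $\sigma^2/n$, the bound (4) for MES has order $d^{7/4}$, while the minimax error has order $d\log d$.

### 3.1 Large Rank

**Theorem 4 (Every rank).** Assume $\mathrm N(d)$ and $\tau\ge d^{-1/10}\log d$. Then for all $1\le k\le d$,
$$\mathcal R\asymp\frac{\sigma^2}{n}\Big[d+\kappa^2\min\{k^{3/2}d^{1/4},\,d/\tau\}\Big].$$

For $|\kappa|\asymp1$ and $\tau\le1$, the theorem gives three phases.

| Rank | Order of $n\mathcal R/\sigma^2$ | Meaning |
|---|---|---|
| $k\le\sqrt d$ | $d$ | Skewness costs nothing. |
| $\sqrt d\le k\le\sqrt d\,\tau^{-2/3}$ | $k^{3/2}d^{1/4}$ | Low rank removes part of the cost. |
| $k\ge\sqrt d\,\tau^{-2/3}$ | $d/\tau$ | No estimator improves on the order of (4). |

The estimator behind Theorem 4 searches over subspaces. We do not claim that it is efficient.

## 4 Theoretical Analysis

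For large ranks we work in a Gaussian model. In the model $\mathsf G(s)$, we observe $a^*$, each $u_i^*$ and each $M^*_{ij}$ with $i<j$ in noise $\mathcal N(0,s^2)$. We observe each $M^*_{ii}$ in noise $\mathcal N(0,s^2/\tau)$. All the noises are independent.

**Lemma 5.** Assume $\mathrm N(d)$. Except on an event of probability $0.01$ that depends only on the features, the sample can simulate $\mathsf G(\sigma\sqrt{2/n})$ and can be simulated from $\mathsf G(\sigma/\sqrt{5n})$.

The main step of the lower bound hides $d$ signs in the diagonal.

**Lemma 6 (Hidden diagonal).** Let $\alpha>0$ be a sufficiently small constant and $\sqrt d\le k\le d$. Let $\epsilon>0$ satisfy $\epsilon^2\le\alpha k^{-1/2}d^{-3/4}$, and put $\theta=6\lfloor k/24\rfloor\epsilon$. For each $\omega\in\{\pm1\}^d$ there is a law $\pi_\omega$ on symmetric matrices $M$ satisfying
$$\operatorname{rank}M\le k,\qquad\|M\|_2\le C\epsilon d,\qquad\|\operatorname{diag}M-\theta\omega\|_2\le\theta\sqrt d/10,$$
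with the following property. Let $\mathbb P_\omega$ be the law of $(M_{ij}+Z_{ij})_{i<j}$, where $M\sim\pi_\omega$ and the $Z_{ij}$ are independent standard Gaussians. Then
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)\le\log2+C\alpha^2d$$
for a law $\mathbb Q$ that does not depend on $\omega$. The constants $C$ do not depend on $\alpha$.

The proof combines Wishart matrices with weights that equalize all off-diagonal variances and cancel all triangles. It is guided by the comparison of Wishart and Gaussian matrices, where triangles [5] and, under bipartite masks, four-cycles [4] are distinguishing statistics. We use the conditional second moment method; see [9].

Theorem 3 rests on the next two lemmas. For a polynomial (3), put $|f|^2=a^2+\|u\|_2^2+\|M\|_F^2$.

**Lemma 7 (Moment estimates).** Suppose $f_0$ is fixed, $|f_0-f^*|\le\beta$ and $\ell^5(d+1/\tau)\le n'\le n$. Put $s=(\sigma+\ell\beta)/\sqrt{n'}$. Fix $z\in[\log d,\ell]$, a set $S$, an index $i$ and a vector $v$ with $v_i=0$. Each of the following holds with probability at least $1-e^{-5z}$:

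- (a) $|\tilde a-a^*|^2+\|\tilde u-u^*\|_2^2\le Cs^2(d+z)$;
- (b) $\|(\tilde M-M^*)_{SS}\|_2^2\le Cs^2(|S|+z/\tau)$;
- (c) $|((\tilde M-M^*)v)_i|^2\le Cs^2z\|v\|_2^2$.

The second lemma is a form of the rank bound for perturbed identity matrices [1].

**Lemma 8.** Suppose $\Delta$ has order at most $d$ and rank at most $r$, and $\sum_{l\ne i}\Delta_{il}^2\le\rho$ for every $i$. After the $r$ largest of the numbers $\Delta_{ii}^2$ are removed, the rest sum to at most $r\rho(1+\log d)$.

*Proof.* Let $t>0$ be the $j$-th largest of these numbers, with $j>r$. Take the principal submatrix on the $j$ largest and divide each row by its diagonal entry. The result $B$ satisfies $j^2=(\operatorname{tr}B)^2\le r\|B\|_F^2\le rj(1+\rho/t)$. Hence $t\le r\rho/(j-r)$. Now sum over $j$. ∎

For Theorem 4 we show that four-cycles, unlike triangles, cannot be canceled. Let $|v|$ denote the entrywise absolute value, and define
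$$F_\Delta(v)=\operatorname{tr}\big[\mathcal D(v)\,\Delta\,\mathcal D(|v|)\,\Delta\,\mathcal D(v)\,\Delta\,\mathcal D(|v|)\,\Delta\big].$$

**Lemma 9 (Four-cycle inequality).** If $\Delta$ is symmetric of rank at most $j$, then for every $v$,
$$j^{-3}\langle v,\operatorname{diag}\Delta\rangle^4\le F_\Delta(v)\le\|v\|_\infty^2\;v^\top(\Delta^2\circ\Delta^2)\,v.$$

*Proof.* Put $A=\mathcal D(|v|)^{1/2}$, $X=A\Delta A$ and $\Sigma=\mathcal D(\operatorname{sign}v)$. Then
$$F_\Delta(v)=\|X\Sigma X\|_F^2=\|A\Delta\mathcal D(v)\Delta A\|_F^2.$$
The upper bound follows from $\|\Delta\mathcal D(v)\Delta\|_F^2=v^\top(\Delta^2\circ\Delta^2)v$.

Let $\lambda_b$ be the nonzero eigenvalues of $X$. Let $t_b\in[-1,1]$ be the corresponding diagonal entries of $\Sigma$ in an orthonormal eigenbasis of $X$. By Hölder's inequality,
$$\|X\Sigma X\|_F^2\ge\sum_b\lambda_b^4t_b^2\ge\sum_b(\lambda_bt_b)^4\ge j^{-3}\Big(\sum_b\lambda_bt_b\Big)^4.$$
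The last sum equals $\operatorname{tr}(X\Sigma)=\langle v,\operatorname{diag}\Delta\rangle$. ∎

The statistic $F_\Delta(v)$ can be estimated to within $O(\sqrt d)$, simultaneously for all flat vectors $v$.

**Lemma 10.** Let $\Delta$ be fixed and symmetric, with rank at most $2k$ and $\|\Delta\|_2\le C\sqrt d$. Let $Z_1,\dots,Z_4$ be independent symmetric matrices with independent centered Gaussian entries on and above the diagonal. Their variances are $1$ off the diagonal and at most $T$ on it. Suppose
$$1\le T\le k,\qquad T^2\le r\le d,\qquad Tkd^3\le r^4. \tag{7}$$
Put $X_j=\Delta+Z_j$, $\mathcal K=\{v:\|v\|_2\le1,\ \|v\|_\infty\le r^{-1/2}\}$ and
$$\hat F(v)=\operatorname{tr}\big[\mathcal D(v)X_1\mathcal D(|v|)X_2\mathcal D(v)X_3\mathcal D(|v|)X_4\big].$$
With probability at least $0.99$, $\sup_{v\in\mathcal K}|\hat F(v)-F_\Delta(v)|\le C\sqrt d$.

Lemmas 9 and 10 explain the rate. In a flat direction where $\hat F$ is at its noise level, the squared component of the diagonal is at most $C(k^3\sqrt d)^{1/2}=Ck^{3/2}d^{1/4}$. The other directions are covered by a small subspace, on which the weak direct measurements suffice.

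## 5 Conclusion

We have shown that skewness has a statistical cost in the SLM that no estimator can avoid. We determined the minimax error up to logarithms for $k\le\max\{\sqrt d,1/\tau\}$. We determined it up to constants when $k\le d^{1/2-\gamma}$ or $\tau\ge d^{-1/10}\log d$. In the remaining range our lower bound still holds, but we do not know whether it is always sharp. It is also open whether the rate $k^{3/2}d^{1/4}$ can be attained in polynomial time.

## References

1. N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
2. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
3. J. Duchi and M. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. Preprint, 2013.
4. M. Brennan, G. Bresler and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. Preprint, 2021.
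5. S. Bubeck, J. Ding, R. Eldan and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, 2016.
6. T. Cai and A. Zhang. ROP: matrix recovery via rank-one projections. *Ann. Statist.*, 2015.
7. Y. Chen, Y. Chi and A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inform. Theory*, 2015.
8. G. Huang and S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671, 2026.
9. Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
10. W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.
11. F. Krahmer and Y.-K. Liu. Phase retrieval without small-ball probability assumptions. *IEEE Trans. Inform. Theory*, 2018.
12. F. Krahmer and D. Stöger. Complex phase retrieval from subgaussian measurements. arXiv:1906.08385.
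13. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
14. R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
15. T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2006.
16. M. Lin, S. Qiu, B. Hong and J. Ye. The second order linear model. arXiv:1703.00598, 2017.
17. M. Lin and J. Ye. A non-convex one-pass framework for generalized factorization machine and rank-one matrix sensing. *NIPS*, 2016.
18. M. Lin, S. Qiu, J. Ye, X. Song, Q. Qian, L. Sun, S. Zhu and R. Jin. Which factorization machine modeling is better: a theoretical answer with optimal guarantee. *AAAI*, 2019.
19. P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.
20. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
21. J. Saunderson, V. Chandrasekaran, P. Parrilo and A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 2012.
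22. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
23. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
24. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
25. A. Zhang, T. Cai and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.*, 2022.

## Appendix A. Preliminary

We use the following standard facts.

**Fano's inequality** [3, 23]. Let $\omega$ be uniform on a finite set, and suppose each possible output is correct for at most a fraction $\varrho$ of that set. Then the probability of a correct output is at most $(I(\omega;\text{data})+\log2)/\log(1/\varrho)$. The mutual information is at most the largest KL divergence from the conditional laws of the data to any one fixed law.

**Packing** [19]. For $1\le j\le d/8$ there are at least $\exp(cj\log(ed/j))$ subsets of $\{1,\dots,d\}$ of size $j$ whose pairwise symmetric differences have size at least $j/2$.

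**Bernstein's inequality** [2]. Suppose $\mathbb E|X|^j\le j!\,\nu^2b^{j-2}$ for all integers $j\ge2$. With probability at least $1-2e^{-t}$, the mean of $n'$ independent copies is within $C(\nu\sqrt{t/n'}+bt/n')$ of $\mathbb EX$.

**Matrix Chernoff inequality** [22]. Let $\Phi\in\mathbb R^D$ satisfy $\|\Phi\|_2^2\le b$ and $\Sigma=\mathbb E\Phi\Phi^\top\succeq I/2$. If $n\ge Cb\log D$, the empirical second moment of $n$ independent copies lies between $0.9\Sigma$ and $1.1\Sigma$ with probability at least $0.999$.

**Hanson–Wright inequality** [20]. We have $\|x^\top Mx-\operatorname{tr}M\|_{\psi_1}\le C\|M\|_F$. Hence $\|f(x)\|_{\psi_1}\le C|f|$ for every polynomial (3).

**Gaussian concentration** [13]. A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $b\sqrt{2t}$ with probability at most $e^{-t}$.

**Nets** [24]. A symmetric convex body in $\mathbb R^d$ has a $1/8$-net, in its own norm, of size at most $17^d$. The maximum modulus of a multilinear form of degree at most four is at most twice its maximum modulus on tuples from the net. The same holds for a quadratic form on the Euclidean ball.

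## Appendix B. Proof of Lemma 5

Write $f^*(x)=\langle\vartheta,\Phi(x)\rangle$, where
$$\vartheta=\big(a^*,u^*,\sqrt\tau\operatorname{diag}M^*,(M^*_{ij})_{i<j}\big),\qquad\Phi=\big(1,x,(h(x_i))_i,(2x_ix_j)_{i<j}\big).$$
Orthonormality gives $I\preceq\mathbb E\Phi\Phi^\top\preceq4I$.

The event $\|x\|_\infty^2\le C\ell$ fails with probability at most $n^{-10}$. On this event, $\|\Phi\|_2^2\le C\ell^2(d^2+d/\tau)$. By Cauchy–Schwarz, setting $\Phi$ to zero off the event changes its second moment by at most $C(d^2+d/\tau)n^{-5}$ in spectral norm. So $\mathrm N(d)$ and the matrix Chernoff inequality show that the sample Gram matrix $G=\sum\Phi\Phi^\top$ satisfies $\frac n2I\preceq G\preceq5nI$ with probability at least $0.99$.

Given such features, the least squares estimate is a sufficient statistic with law $\mathcal N(\vartheta,\sigma^2G^{-1})$. Its covariance lies between $\sigma^2I/(5n)$ and $2\sigma^2I/n$. The model $\mathsf G(s)$ is an observation of $\mathcal N(\vartheta,s^2I)$. Adding independent Gaussian noise therefore gives both simulations. ∎

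## Appendix C. Proof of Lemma 6

**Construction.** Put $p=\lfloor k/24\rfloor$, $\eta=12p\epsilon^2$ and $N=\binom d2$. Define two matrices of rank at most two by
$$P_{ij}=(\omega_i+\omega_j)/2,\qquad Q_{ij}=1-\omega_i\omega_j.$$
Let $\Gamma_1,\dots,\Gamma_{12p}$ consist of $8p$ copies of $P$, $p$ copies of $-2P$ and $3p$ copies of $Q$. For all $i,j$ and every symmetric $A$,
$$\sum_b(\Gamma_b)_{ii}=6p\,\omega_i,\qquad\sum_b(\Gamma_b)_{ij}^2=12p,\qquad\sum_b\operatorname{tr}\big[(\Gamma_b\circ A)^3\big]=0. \tag{8}$$
The last identity holds because $8+(-2)^3=0$ and $Q\circ A$ is supported on a bipartite graph.

With $D=\mathcal D(\omega)$ we have $P\circ A=(DA+AD)/2$ and $Q\circ A=A-DAD$. Hence $\|\Gamma_b\circ A\|_2\le2\|A\|_2$.

For independent standard Gaussian vectors $g_b\in\mathbb R^d$, set
$$M=\epsilon\sum_{b=1}^{12p}\Gamma_b\circ(g_bg_b^\top),\qquad E(M)=\sum_{i<j}M_{ij}^2.$$
The rank of $M$ is at most $24p\le k$. With probability at least $1/2$, all of the following hold:
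$$\|M\|_2\le C\epsilon d,\qquad|E(M)-N\eta|\le Cd^{3/2}\eta,\qquad\|\operatorname{diag}M-\theta\omega\|_2\le\theta\sqrt d/10. \tag{9}$$

- For the first bound, group equal $\Gamma_b$. A standard Gaussian matrix with $d$ rows and at most $d$ columns has norm $O(\sqrt d)$ with high probability.
- For the second, $\mathbb EM_{ij}^2=\eta$ and $\mathbb EM_{ij}^4\le9\eta^2$ when $i\ne j$. Entries on disjoint pairs are independent, so $\operatorname{Var}E(M)\le Cd^3\eta^2$. Apply Chebyshev's inequality.
- For the third, $\mathbb E\|\operatorname{diag}M-\theta\omega\|_2^2=2d\eta=2d\theta^2/(3p)$, and $p$ is large. Apply Markov's inequality.

Let $\pi_\omega$ be the law of $M$ conditioned on (9). Let $\mathbb Q=\mathcal N(0,1+\eta)^{\otimes N}$.

**Second moment.** Let $\varphi_v$ be the density of $\mathcal N(0,v)$. Put $\lambda=(1+\eta)/(1+2\eta)$ and $\mu=\eta^2/(1+2\eta)$. Completing the square gives
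$$\int\frac{\varphi_1(t-m)\varphi_1(t-m')}{\varphi_{1+\eta}(t)}\,dt=\sqrt{1+\mu}\,\exp\Big(\lambda mm'-\frac{1-\lambda}2(m^2+m'^2)\Big).$$
Let $M,M'$ be independent with law $\pi_\omega$. Since $(1-\lambda)\eta=\mu$ and $1-\lambda\le\eta$, the second bound in (9) yields
$$1+\chi^2(\mathbb P_\omega\|\mathbb Q)\le(1+\mu)^{N/2}\,e^{-N\mu+Cd^{3/2}\eta^2}\;\mathbb E\exp\Big(\lambda\sum_{i<j}M_{ij}M'_{ij}\Big). \tag{10}$$

Fix $M'$ and remove the conditioning on $M$, at the cost of a factor $2$. Let $A$ be $M'$ with its diagonal set to zero, and put $B_b=\lambda\epsilon\,\Gamma_b\circ A$. The last exponent in (10) equals $\frac12\sum_bg_b^\top B_bg_b$.

We have $\operatorname{tr}B_b=0$. Since $k\ge\sqrt d$, also $\|B_b\|_2\le C\epsilon^2d\le C\alpha\le1/2$. Therefore
$$\log\mathbb Ee^{g_b^\top B_bg_b/2}=-\tfrac12\log\det(I-B_b)\le\tfrac14\operatorname{tr}B_b^2+\tfrac16\operatorname{tr}B_b^3+\operatorname{tr}B_b^4.$$
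We sum over $b$. By (8), the cubic terms cancel, and
$$\tfrac14\sum_b\operatorname{tr}B_b^2=\tfrac12\lambda^2\eta\,E(M')\le\tfrac12N\lambda^2\eta^2+Cd^{3/2}\eta^2.$$
The quartic terms satisfy
$$\sum_b\operatorname{tr}B_b^4\le\max_b\|B_b\|_2^2\,\sum_b\operatorname{tr}B_b^2\le C\epsilon^4d^4\eta^2.$$

Now $\lambda^2\eta^2=\mu+\mu^2$. So the terms proportional to $N$ in the logarithm of (10) add up to
$$N\Big[\tfrac12\log(1+\mu)-\mu+\tfrac12(\mu+\mu^2)\Big]\le\tfrac12N\mu^2\le d^2\eta^4.$$
Using $\mathrm{KL}\le\log(1+\chi^2)$, we obtain
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)\le\log2+C\big(d^2\eta^4+d^{3/2}\eta^2+\epsilon^4d^4\eta^2\big).$$
Finally, $\epsilon^4\le\alpha^2k^{-1}d^{-3/2}$, $\eta^2\le\alpha^2kd^{-3/2}$ and $k\le d$. Each of the three terms is thus at most $\alpha^2d$. ∎

## Appendix D. Proof of Theorem 2

It suffices to obtain each term of $\Psi$ separately. The KL divergence between the samples generated by regression functions $f$ and $f'$ is $n\,\mathbb E(f-f')^2/(2\sigma^2)$.

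**The term $d$.** Take $M=0$ and $w=\theta1_S$. Let $S$ range over the packing with $j=\lfloor d/8\rfloor$, and let $\theta^2=c\sigma^2/n$. Fano's inequality gives $\mathcal R\ge c\sigma^2d/n$.

**The logarithmic terms.** For $j\le\min\{k,d/8\}$ and $S$ in the packing, take
$$M=\theta\mathcal D(1_S),\qquad w=-\kappa\theta1_S,\qquad\theta^2=\frac{c\sigma^2\log(ed/j)}{n\tau}.$$
The regression function is $\theta j+\theta\sqrt\tau\sum_{i\in S}h(x_i)$. The pairwise KL divergences are at most $n\theta^2\tau j/\sigma^2$. The pairwise squared distances, in the sense of Definition 1, are at least $\theta^2(1+\kappa^2j/2)$. Fano's inequality gives $\mathcal R\ge c\theta^2(1+\kappa^2j)$. Apply this with $j=1$ and with $j=\min\{k,\lfloor d/8\rfloor\}$.

By $\mathrm N(k)$, all the models used so far satisfy the norm constraints.

**The last term.** If $\kappa=0$ or $k\le\sqrt d$, this term is $O(d)$. Otherwise, by Lemma 5, it suffices to rule out success probability $0.6$ in $\mathsf G(s)$ with $s=\sigma/\sqrt{5n}$. We measure all parameters in units of $s$. Apply Lemma 6 with
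$$\epsilon^2=\alpha\min\{k^{-1/2}d^{-3/4},\ 1/(\tau k^2)\}.$$
Then $d\theta^2\asymp\alpha\min\{k^{3/2}d^{1/4},d/\tau\}$ and $\tau\theta^2\le\alpha$.

Draw $\omega$ uniformly, draw $M\sim\pi_\omega$, and set $w=-\kappa\operatorname{diag}M$. In the original units, $\|M\|_2^2\le Cs^2d$ and $\|w\|_2^2\le Cs^2d/\tau$. Both are at most $1$ by $\mathrm N(d)$.

We bound the information in each part of the observation, using the Gaussian channel bound [15] for the last two.

- The observation of $u=0$ carries no information.
- The off-diagonal entries carry at most $\log2+C\alpha^2d$ about $\omega$, by Lemma 6.
- The diagonal entries carry at most $\frac\tau2\mathbb E\|\operatorname{diag}M\|_2^2\le\alpha d$ about $M$.
- The trace carries at most $\frac12\log(1+\mathbb E(\operatorname{tr}M)^2)\le C\log d$ about $M$.

Given $M$, these parts are independent of each other and of $\omega$. The chain rule therefore gives $I(\omega;\text{data})\le C\alpha d+C\log d$. A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. So for small $\alpha$, no estimator finds $\omega$ within distance $d/4$ with probability above $0.1$.

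Suppose $\|\hat w-w\|_2\le|\kappa|\theta\sqrt d/10$. Then $\|-\hat w/\kappa-\theta\omega\|_2\le\theta\sqrt d/5$, so the signs of $-\hat w/\kappa$ differ from $\omega$ in at most $d/25$ places. This has probability at most $0.1$. Hence $\mathcal R\ge s^2\kappa^2d\theta^2/100$, as required. ∎

## Appendix E. Proof of Lemma 7

Let $\zeta=\xi+(f^*-f_0)(x)$ be the residual, and put $\nu=\sigma+\ell\beta$. Let $\bar\zeta=\zeta$ when $|\xi|\le C\ell\sigma$ and $|(f^*-f_0)(x)|\le C\ell\beta$, and let $\bar\zeta=0$ otherwise. By Hanson–Wright, truncation has probability at most $e^{-10\ell}$. So with probability at least $1-e^{-9\ell}$, no sample in the batch is truncated.

Consider $q$ with $\mathbb Eq^2\le C$ and $\|q\|_{\psi_1}\le b$, where $1\le b\le Cn$. Hölder's inequality gives $|\mathbb E(\zeta-\bar\zeta)q|\le C\nu e^{-2\ell}\le Cs$. Splitting at $|q|=C\ell b$, and using Cauchy–Schwarz on the tail, gives for $j\ge2$
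$$\mathbb E|q|^j\le C(C\ell b)^{j-2}+(Cjb)^je^{-5\ell}\le Cj!\,(C\ell b)^{j-2}.$$
Moreover $|\bar\zeta|\le\min\{|\xi|,C\ell\sigma\}+C\ell\beta$. The right side is independent of $x$, is at most $C\ell\nu$, and has second moment at most $C\nu^2$. Hence
$$\mathbb E|\bar\zeta q|^j\le Cj!\,\nu^2(C\ell^2b\nu)^{j-2}.$$
By Bernstein's inequality, the truncated version of (5) has error at most $Cs\sqrt t$ with probability at least $1-2e^{-t}$, provided $t\ge1$ and $\ell^4b^2t\le Cn'$. The assumption on $n'$ ensures this in each application below.

For (a), use $q=1$ and $q=g^\top x$ with $g$ in a net of the unit ball. Take $b=C$ and $t=C(d+z)$.

For the off-diagonal part of (b), use $q=\sum_{i<j}g_ig_jx_ix_j$ with $g$ in a net of the unit ball of $\mathbb R^S$. Take $b=C$ and $t=C(|S|+z)$. For the diagonal part, use $q=h(x_i)$ for every $i$, with $b=C/\sqrt\tau$ and $t=Cz$, and divide the error by $\sqrt\tau$.

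For (c), use $q=x_i\,v^\top x/(2\|v\|_2)$ with $b=C$ and $t=Cz$. Union bounds finish the proof. ∎

## Appendix F. Proof of Theorem 3

By $\mathrm N(k)$, every batch has size $n'\ge cC_0\ell^5k(d+1/\tau)$. We apply Lemma 7 to each batch conditionally on the earlier ones.

**Step 1.** Initially $|f_0-f^*|\le Cd$. By (2) and Lemma 7 with $z=\ell$, one update turns an error $\beta$ into an error at most
$$C(\sigma+\ell\beta)\sqrt{k(d+\ell/\tau)/n'}\le\frac\beta4+\frac\sigma{4\ell}.$$
After $\lceil\ell\rceil$ updates, $|f_0-f^*|\le\sigma/\ell$, except with probability $2\lceil\ell\rceil e^{-5\ell}$.

**Step 2.** From now on Lemma 7 holds with $s^2\asymp J\sigma^2/n$. We take $z=\log d$ and use the lemma $O(Jd^2)$ times, so all uses succeed with probability at least $0.99$. Thus
$$\|\hat u-u^*\|_2^2+\|\hat M-M^*\|_2^2\le Cs^2(d+\tau^{-1}\log d). \tag{11}$$
Part (b) for singletons shows that $M^*_{ii}\in I_i$. Therefore, whenever $\hat m_i$ is set,
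$$|\hat m_i-M^*_{ii}|^2\le\min\big\{|L_{ii}-M^*_{ii}|^2,\ Cs^2\tau^{-1}\log d\big\}. \tag{12}$$

**Step 3.** There are at most $J+1$ rounds. In each, $\Delta=M^*_{SS}-L$ has rank at most $2k$, and
$$\|\Delta\|_F^2\le Cs^2k(|S|+\tau^{-1}\log d).$$
So the last round contributes at most $Cs^2k\tau^{-1}\log d$ to $\|\hat m-\operatorname{diag}M^*\|_2^2$.

In any other round, $\|\Delta\|_F^2\le Cs^2k|S|$. Fix $i\in S$. Let $\delta,e',e''$ be row $i$ of $\Delta$, $\tilde M'-M^*$ and $\tilde M''-M^*$, restricted to $S\setminus\{i\}$. With $\rho_i=\|\delta\|_2^2$,
$$\hat\rho_i-\rho_i=\langle\delta,e'\rangle+\langle\delta+e',e''\rangle.$$
Part (c), applied entrywise, gives $\|e'\|_2\le Cs\sqrt{d\log d}$. Applying it to the two inner products then gives
$$|\hat\rho_i-\rho_i|\le Cs\sqrt{\log d}\,\big(\|\delta\|_2+\|e'\|_2\big)\le\rho_i/2+Cs^2\sqrt d\log d.$$
For $i\in S\setminus S'$, the score $\hat\rho_i$ is at most the average score on $S'$. Since $|S|/|S'|\le2d^{1/J}$, it follows that
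$$\rho_i\le\frac{3\|\Delta\|_F^2}{|S'|}+Cs^2\sqrt d\log d\le Cs^2\big(kd^{1/J}+\sqrt d\log d\big).$$
Apply Lemma 8 to the principal submatrix of $\Delta$ on $S\setminus S'$. Use the second bound in (12) for the $2k$ exceptional indices and the first bound for the others. The round contributes at most
$$Cs^2k\log d\,\big(1/\tau+kd^{1/J}+\sqrt d\log d\big).$$

Now sum over the rounds and use (11) together with
$$\hat w-w^*=(\hat u-u^*)-\kappa(\hat m-\operatorname{diag}M^*).$$
This proves (6).

For the first consequence take $J=\min\{\lceil1/\gamma\rceil,\lceil\log d\rceil\}$, and note that $\log d\le2\log(ed/k)$. For the second take $J=\lceil\log d\rceil$, and use $k\sqrt d\le k^2+d$ and $k^2\le d+k/\tau$. ∎

## Appendix G. Proof of Lemma 10

Cycle sums are a familiar tool for estimating spectral moments; see [10]. Here we need a bound that is uniform in the weights.

With probability at least $0.999$, $\|Z_j\|_2\le C(\sqrt d+\sqrt{T\log d})\le C\sqrt d$ for all four matrices. All failure events below are intersected with this event.

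Since $v\in\mathcal K$ implies $|v|\in\mathcal K$, it suffices to bound the four-linear form
$$\operatorname{tr}\prod_{j=1}^4\big(\mathcal D(v_j)X_j\big)-\operatorname{tr}\prod_{j=1}^4\big(\mathcal D(v_j)\Delta\big)$$
on $\mathcal K^4$. By the net bound, we need only consider $17^{4d}\le e^{12d}$ quadruples. Fix one.

The form expands into fifteen terms $\operatorname{tr}(Z_jB)$, with $B$ independent of $Z_j$. Each $B$ is an alternating product of four diagonal matrices and three other factors. Each of those factors is $\Delta$ or a noise matrix, and no noise matrix repeats. Given $B$, the term is a centered Gaussian with variance at most
$$2\|B\|_F^2+T\|\operatorname{diag}B\|_2^2. \tag{13}$$
We show that (13) is at most $C$, except with probability $Ce^{-20d}$. Each term is then at most $C\sqrt d$ in modulus, except with probability $Ce^{-20d}$, and a union bound proves the lemma.

If $B$ contains a factor $\Delta$, it has rank at most $2k$. Then (7) gives
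$$\|B\|_F^2\le2k\|B\|_2^2\le Ckd^3/r^4\le C/T.$$

Otherwise, $B$ is built from a diagonal matrix of Frobenius norm at most $1$ by three operations $B'\mapsto\mathcal D(v)ZB'$. In each, $Z$ is independent of $B'$, and $\|B'\|_2\le Cd/r^{3/2}$ because $r\le d$. Given $B'$,
$$\mathbb E\|\mathcal D(v)ZB'\|_F^2\le(1+T/r)\|B'\|_F^2,\qquad\mathbb E\|\operatorname{diag}(\mathcal D(v)ZB')\|_2^2\le(T/r)\|B'\|_F^2.$$
Both norms are Lipschitz functions of the standardized entries of $Z$, with constant $\sqrt{2T/r}\,\|B'\|_2$. Except with probability $e^{-20d}$, each exceeds its mean by at most
$$C\sqrt{Td^3/r^4}\le C/\sqrt k\le C/\sqrt T.$$
Three applications give $\|B\|_F\le C$. They also give $\|\operatorname{diag}B\|_2\le C\sqrt{T/r}+C/\sqrt T\le C/\sqrt T$, by (7). This bounds (13). ∎

## Appendix H. Proof of Theorem 4

The lower bound is contained in Theorem 2.

For the upper bound we may assume $k\ge\sqrt d$. Indeed, raising a smaller $k$ to $\lceil\sqrt d\rceil$ enlarges the class and changes the claimed rate by a constant factor.

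By Lemma 5 we may work in $\mathsf G(\sigma\sqrt{2/n})$. Using auxiliary Gaussian noise, split this observation into six independent copies of $\mathsf G(s)$ with $s^2=12\sigma^2/n$. We measure in units of $s$ and call the observed matrices $Y_0,\dots,Y_5$. Put
$$T=\max\{1,1/\tau\}\le d^{1/10}/\log d,\qquad R=k^{3/2}d^{1/4}.$$
Each probabilistic bound below holds with probability at least $0.99$.

Let $\hat u$ be one observation of $u^*$, and set $\hat M=[Y_0]_k$ and $\Delta=M^*-\hat M$. Then $\|\hat u-u^*\|_2^2\le Cd$. By (2), $\|\Delta\|_2^2\le Cd$. It remains to estimate $\operatorname{diag}M^*$ with squared error $C\min\{R,dT\}$, since we can then subtract $\kappa$ times the estimate from $\hat u$.

If $R\ge dT$, use $\operatorname{diag}Y_5$. Otherwise put $r=\lceil Rd^{-1/10}\rceil$, so that $r\le d/2$. From $r\ge k^{3/2}d^{3/20}$ and $k\ge\sqrt d$ we obtain (7), as well as
$$k^2d^2/r^3\le\sqrt d,\qquad Tr\log d\le2R. \tag{14}$$
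Condition on $Y_0$ and apply Lemma 10 with $X_j=Y_j-\hat M$. We will estimate $\delta=\operatorname{diag}\Delta$.

**A good subspace exists.** Let $W=\Delta^2$, so that $\operatorname{tr}W\le Ckd$. Let $H$ index the $r$ largest diagonal entries of $W$. Outside $H$ we have $W_{ii}\le Ckd/r$. Hence the positive semidefinite matrix $(W\circ W)_{H^cH^c}$ has trace at most $Ck^2d^2/r$. Its $(r+1)$-st eigenvalue is thus at most $Ck^2d^2/r^2$.

Let $V_0$ be spanned by its top $r$ eigenvectors and the coordinate vectors indexed by $H$. Lemma 9 and (14) give
$$F_\Delta(v)\le Ck^2d^2/r^3\le C\sqrt d\qquad\text{for all }v\in\mathcal K\cap V_0^\perp.$$

**The estimator finds one.** Choose a subspace $V$ of dimension at most $2r$ that minimizes $\sup_{v\in\mathcal K\cap V^\perp}\hat F(v)$ to within $1$. Comparing with $V_0$ and using Lemma 10 twice, we get $F_\Delta\le C\sqrt d$ on $\mathcal K\cap V^\perp$. By Lemma 9,
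$$\sup_{v\in\mathcal K\cap V^\perp}\langle v,\delta\rangle\le b:=C\sqrt R.$$
The set $\mathcal K\cap V^\perp$ is the intersection of a subspace, a cube and a ball. Its support function is the infimal convolution of their support functions [14, Corollary 16.4.1]. Therefore
$$\delta=\delta_0+\delta_1+\delta_2,\qquad\delta_0\in V,\qquad\|\delta_1\|_1\le b\sqrt r,\qquad\|\delta_2\|_2\le b.$$

**Projection.** Write $\operatorname{diag}(Y_5-\hat M)=\delta+g$. The Gaussian vector $g$ is independent of $V$ and has covariance at most $TI$. Writing $\Pi$ for orthogonal projection, we thus have
$$\|\Pi_Vg\|_2^2\le CTr,\qquad\|\Pi_{V^\perp}g\|_\infty^2\le CT\log d.$$
Let $\hat\delta$ be the Euclidean projection of $\delta+g$ onto the closed convex set $V+\{t:\|t\|_1\le b\sqrt r\}$. This set contains $\delta_0+\delta_1$. The difference $e=\hat\delta-\delta_0-\delta_1$ is the sum of a vector in $V$ and a vector of $\ell_1$ norm at most $2b\sqrt r$. The optimality condition for the projection gives
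$$\|e\|_2^2\le\langle\delta_2+g,e\rangle\le\big(b+\|\Pi_Vg\|_2\big)\|e\|_2+2b\sqrt r\,\|\Pi_{V^\perp}g\|_\infty.$$
By (14), it follows that $\|\hat\delta-\delta\|_2^2\le C(b^2+Tr\log d)\le CR$.

So $\operatorname{diag}\hat M+\hat\delta$ estimates $\operatorname{diag}M^*$ to the required accuracy. The failure probabilities add up to less than $1/3$. ∎
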